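\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\head}[1]{\par\smallskip\noindent\underline{#1}\ }

\begin{document}
\title{A Short Proof of the Optimal Batch Size Theorem in Coded Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study MDS-coded computing systems whose workers process their tasks in
equal batches, with independent shifted exponential service times. Saha,
Soljanin, and Whiting stated that, at any fixed code rate and in the limit of
many workers, the expected job completion time is minimized by either the
smallest or the largest batch size. Their argument uses a normal approximation
and an inspection of three ranges of code rates. We give an exact proof that
treats all rates in $(0,1)$ together. It uses one integration by parts and the
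fact that $(1+v/b)^b$ increases with $b$. A separate, longer argument shows
that the conclusion also holds for every finite number of workers.
\end{abstract}

\section{Introduction}\label{sec:intro}

A job that runs on many machines in parallel is delayed by the slowest of them
\cite{dean}. Erasure coding limits this delay: with an $(n,k)$ MDS code, the
results of any $k$ of the $n$ workers suffice \cite{lee}. The best code rate
$R=k/n$ depends on the service time distribution and on how it scales with the
amount of work \cite{peng}.

Saha, Soljanin, and Whiting \cite{ssw} studied a second design parameter, the
size $b$ of the batches into which a task of size $s$ is cut. Their main
result on batch size \cite[Thm.~3]{ssw} concerns shifted exponential service
times in the limit $n\to\infty$. It says that the optimum is $b=1$ or $b=s$,
whatever the rate. They treat $b$ as continuous, replace a gamma quantile by a
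normal approximation, differentiate the approximation, and determine the sign
of the derivative by inspection in three ranges of $R$. The approximation
error is not estimated. We know of no other proof of the theorem.

The question is about how the average of $b$ exponential variables changes
with $b$. The distribution functions of two such averages are known to cross
exactly once \cite{sb,km,rsa}. That result compares two batch sizes, whereas
excluding an intermediate optimum involves three. The work closest to our
method is that of Sun, Hu, and Sun \cite[Sec.~2]{shs}. The calculation behind
our identity \eqref{eq:key} appears in their (2.2). They combine it with the
monotone convergence of $(1+v/b)^b$ to $e^v$ to show that, for $x\le1$, the
probability that the average is at most $x$ decreases from $b$ to $b+1$. For
$x>1$, they bound this probability from below and locate its minimum
numerically.

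Here, we compare that identity at two consecutive batch sizes and evaluate it
at a quantile. This shows that once the completion time stops rising with $b$,
it falls from then on, which is the theorem. The proof needs no approximation,
no derivative in $b$, and no case distinction on $R$.

Sec.~\ref{sec:model} recalls the model, and Sec.~\ref{sec:problem} states the
problem. Sec.~\ref{sec:main} contains the short proof and decides which of the
two extreme batch sizes wins. Sec.~\ref{sec:finite} goes beyond \cite{ssw} by
removing the limit $n\to\infty$; the short proof does not depend on it. We do
not revisit the joint optimization of rate and batch size or the bi-modal
model of \cite{ssw}.

\section{Distributed System Model}\label{sec:model}

We use the model of \cite{ssw}.

\head{Job Size and Erasure Coding:}
A job consists of $J$ indivisible computing units (CUs). An $(n,k)$ MDS code
turns it into $n$ tasks of $s=J/k$ CUs, one for each worker.

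\head{Task Batching:}
The batch size $b$ is a divisor of $s$. The job runs in $s/b$ successive
generations. In each of them, every worker starts a batch of $b$ CUs, and the
generation ends when $k$ workers have finished.

\head{Service Time and Scaling:}
A CU takes time $\Delta+WE$, where $\Delta\ge0$ and $W>0$ are constants and
$E$ is exponential with mean one. These times are independent across CUs and
workers, and they add up within a batch. A batch therefore takes time
$b\Delta+WZ^b$, where $Z^b$ has the gamma density and distribution function
\[
p_b(y)=\frac{y^{b-1}e^{-y}}{\Gamma(b)},\qquad
P(b,y)=\int_0^y p_b(t)\,dt .
\]

\section{Performance Metric and Problem Statement}\label{sec:problem}

\subsection{Performance Metric: Job Completion Time}

Let $Z^b_{k:n}$ be the $k$-th smallest of $n$ independent copies
$Z^b_1,\dots,Z^b_n$ of $Z^b$. Summing over the generations, the expected job
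completion time is
\begin{equation}\label{eq:finite}
T_{k,n}(b)=s\Big(\Delta+\frac{W}{b}\,\E\big[Z^b_{k:n}\big]\Big).
\end{equation}
Fix $s$, and let $n\to\infty$ with $k/n\to R\in(0,1)$. By the law of large
numbers, $Z^b_{k:n}$ converges in probability to the $R$-quantile of $Z^b$.
Its second moment stays bounded, since
$(n-k+1)(Z^b_{k:n})^2\le\sum_i(Z^b_i)^2$. Hence its mean converges too, and
$T_{k,n}(b)$ tends to
\begin{equation}\label{eq:limit}
T(b)=s(\Delta+Wq_b),\quad\text{where } P(b,bq_b)=R .
\end{equation}
This is the function minimized in \cite[Thm.~3]{ssw}. In the notation used
there, $s=l/R$ and $q_b=m/b$.

\subsection{Problem Statement and Summary of Results}

Given the redundancy and the task size, we seek the batch size $b^*$ that
minimizes the expected completion time. Formulas \eqref{eq:finite} and
\eqref{eq:limit} make sense for all integers $1\le b\le s$, and we minimize
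over all of them. The minimizers turn out to be divisors of $s$.
Table~\ref{tab:summary} lists the results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Optimal Batch Size for Shifted Exponential Service Time}
\label{tab:summary}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Workers} & \textbf{Redundancy} & $b^*$ & \textbf{Theorem}\\ \hline
$n\to\infty$ & $0<R<1$ & $1$ or $s$ & \ref{thm:main}\\ \hline
$n\to\infty$ & $0<R\le1-1/e$ & $1$ & \ref{thm:which}\\ \hline
$n\to\infty$ & $0.715\approx R'<R<1$ & $s$ & \ref{thm:which}\\ \hline
finite $n\ge2$ & $1\le k\le n$ & $1$ or $s$ & \ref{thm:finite}\\ \hline
\end{tabular}
\end{table}

\section{Shifted Exponential Service Time}

\subsection{Optimum Batch Size and Redundancy}\label{sec:main}

We begin with \cite[Thm.~3]{ssw}, in a form that also excludes ties with
intermediate batch sizes.

\begin{theorem}\label{thm:main}
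For every code rate $0<R<1$ and all integers $1<b<s$, the limiting expected
completion time \eqref{eq:limit} satisfies
\[
T(b)>\min\{T(1),T(s)\}.
\]
Thus $b^*=1$ or $b^*=s$.
\end{theorem}

\begin{proof}
Put $F_b(x)=P(b,bx)$ for $x>0$. This function is strictly increasing, and
$F_b(q_b)=R$. Integration by parts gives $P(b,y)=P(b+1,y)+y^be^{-y}/b!$.
Therefore
\begin{align}
F_{b+1}(x)-F_b(x)
&=\int_{bx}^{(b+1)x}\frac{t^be^{-t}}{b!}\,dt-\frac{(bx)^be^{-bx}}{b!}\notag\\
&=\frac{(bx)^be^{-bx}}{b!}\,\big(h_b(x)-1\big),\label{eq:key}
\end{align}
where, by the substitution $t=(b+v)x$,
\[
h_b(x)=x\int_0^1\Big(1+\frac vb\Big)^{b}e^{-xv}\,dv .
\]
For $v>0$, the factor $(1+v/b)^b$ strictly increases with $b$ (apply the
AM--GM inequality to $1$ and $b$ copies of $1+v/b$). Hence so does $h_b(x)$.

Suppose that $q_b\le q_{b-1}$ for some $b\ge2$, and take $x=q_b$. Then
$F_{b-1}(x)\le R=F_b(x)$, so $h_{b-1}(x)\ge1$ by \eqref{eq:key}. It follows
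that $h_b(x)>1$, and \eqref{eq:key} gives $F_{b+1}(x)>R$. We have shown that
\begin{equation}\label{eq:step}
q_b\le q_{b-1}\quad\Longrightarrow\quad q_{b+1}<q_b .
\end{equation}
So for $1<b<s$, either $q_1<\dots<q_b$, or one of these steps fails and
\eqref{eq:step} yields $q_b>\dots>q_s$. In both cases
$q_b>\min\{q_1,q_s\}$.
\end{proof}

The same two formulas tell us which extreme is better. The threshold $R'$
below is that of \cite[Thm.~4]{ssw}, and the estimate used for low rates is
that of \cite[(2.3)]{shs}.

\begin{theorem}\label{thm:which}
Let $s\ge2$ and $0<R<1$. The minimizer of \eqref{eq:limit} is $b^*=s$ if
$P(s,-s\log(1-R))>R$, and $b^*=1$ if the reverse strict inequality holds. In
case of equality, the two tie. In particular, $b^*=1$ for $R\le1-1/e$, and
$b^*=s$ for $R>R'=1-e^{-m_1}$, where $m_1$ is the positive root of
$e^{m_1}=1+2m_1$.
\end{theorem}

\begin{proof}
Let $x=q_1=-\log(1-R)$. The differences $q_1-q_s$ and $F_s(x)-R$ have the same
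sign, so the criterion follows from Theorem~\ref{thm:main}.

If $R\le1-1/e$, then $x\le1$. The bound $(1+v/b)^b<e^v$ gives
$h_b(x)<xe^{1-x}\le1$ for all $b$. By \eqref{eq:key}, $F_s(x)<F_1(x)=R$.

If $R>R'$, then $x>m_1$, so $e^x>1+2x$ by convexity. Hence
$F_2(x)=1-(1+2x)e^{-2x}>1-e^{-x}=R$. Thus $q_2<q_1$, and \eqref{eq:step} shows
that the whole sequence decreases.
\end{proof}

\subsection{Optimum Batch Size for Finitely Many Workers}\label{sec:finite}

The simulations in \cite{ssw} show an extreme optimum already for $n=10$.
Theorem~\ref{thm:main} does not explain this, because \eqref{eq:finite} is an
average of quantiles, and an average of unimodal sequences need not be
unimodal. We now prove the finite statement by a different method. It includes
the cases of replication ($k=1$) and splitting ($k=n$, or $R=1$), which are
treated in \cite[Thms.~1 and~2]{ssw}. For $n=1$, all batch sizes tie.

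\begin{theorem}\label{thm:finite}
For all integers $n\ge2$, $1\le k\le n$, and $1<b<s$, the exact expected
completion time \eqref{eq:finite} satisfies
\[
T_{k,n}(b)>\min\{T_{k,n}(1),T_{k,n}(s)\}.
\]
\end{theorem}

In Step~1 below, the positivity of $\alpha$ and $\beta$ and the monotonicity
of $\beta$ are infinitesimal forms of classical comparisons between gamma
quantiles \cite{sm,vz}. Step~2 is a one-dimensional maximum principle argument
of the standard kind \cite{pw}. We prove what we use.

\begin{proof}
Let $b>0$ be real. For $0<u<1$, define the smooth function $m=m(b,u)$ by
$P(b,m)=u$, and put $N=mp_b(m)$. A prime denotes $\partial/\partial u$, and a
dot denotes $\partial/\partial b$ at fixed $u$. Direct differentiation gives
\begin{equation}\label{eq:N}
m'=m/N,\qquad N'=b-m,\qquad N''=-m/N .
\end{equation}

\head{Step 1: Derivatives in $b$.}
We have $\dot m=m\rho(b,m)$, where
$\rho(b,y)=-\partial_bP(b,y)/(yp_b(y))$. The Laplace transform of $P(b,\cdot)$
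is $(1+z)^{-b}/z$, so that of $-\partial_bP(b,\cdot)$ is
$(1+z)^{-b}\cdot z^{-1}\log(1+z)$. The two factors are the transforms of $p_b$
and of $c\mapsto\int_c^\infty t^{-1}e^{-t}dt$. Thus $-\partial_bP$ is the
convolution of these two functions. Writing $c=y(1-w)$, we obtain
\[
\rho(b,y)=\int_0^1\!\!\int_0^\infty\frac{w^{b-1}e^{-t}}{t+c}\,dt\,dw .
\]
Differentiate in $y$, and in the first line below also integrate by parts in
$t$:
\begin{align*}
\alpha:=-y\,\partial_y\rho
&=\int_0^1\!\!\int_0^\infty\frac{t\,w^{b-1}e^{-t}}{t+c}\,dt\,dw,\\
\beta:=\partial_y(y\rho)
&=\int_0^1\!\!\int_0^\infty\frac{t\,w^{b-1}e^{-t}}{(t+c)^2}\,dt\,dw .
\end{align*}
Both functions are positive and strictly decreasing in $y$. The first formula
also gives $\alpha<1/b$, $|\partial_b\alpha|\le1/b^2$, and
$|y\,\partial_y\alpha|\le1/b$. From now on we evaluate at $y=m$.
Differentiating $(\log m)'=1/N$ and $N''=-m'$ in $b$ gives
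\begin{equation}\label{eq:Ndot}
\dot N=N\alpha,\qquad \dot N''=-\beta m/N .
\end{equation}
In particular, $A:=N-b\dot N$ is positive, and
\[
|\ddot N|=N\,\big|\alpha^2+\partial_b\alpha+\rho\,m\,\partial_y\alpha\big|
\le \frac{2N}{b^2}+\frac{N\rho}{b}.
\]
The functions $N$ and $N\rho=-\int_0^m\partial_bp_b(y)\,dy$ tend to zero as
$u\to0$ and as $u\to1$. They are bounded in $u$, locally uniformly in $b$. The
same therefore holds for $\dot N$, $A$, and $\ddot N$. This justifies the
boundary values and the differentiation under the integral sign used below.

\head{Step 2: A single sign change.}
Fix $b$ and $u_0\in(0,1)$. Since $A>0$, there is a constant $\lambda$ such
that $C=\ddot N+\lambda A$ vanishes at $u_0$. We claim that
\begin{equation}\label{eq:sign}
C<0\ \text{ on }(0,u_0),\qquad C>0\ \text{ on }(u_0,1).
\end{equation}
Let $Lf=Nf''-f'+N''f$. By \eqref{eq:N}, $LN=-m-b$ and $NN''-N'=-b$.
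Differentiating the last equation once and twice in $b$, and using
\eqref{eq:Ndot}, we get
\[
L\dot N=-1,\qquad L\ddot N=-2\dot N\dot N''=2m\alpha\beta .
\]
Hence $LA=-m$ and $LC=m(2\alpha\beta-\lambda)$. Recall that $N>0>N''$. At an
interior local maximum where $C\ge0$, we thus have $LC\le0$, that is,
$2\alpha\beta\le\lambda$. At an interior local minimum where $C\le0$, we have
$2\alpha\beta\ge\lambda$. As $\alpha\beta$ strictly decreases in $u$, such a
maximum cannot lie to the left of such a minimum.

Now suppose that $C(u_1)\ge0\ge C(u_2)$ for some $0<u_1<u_2<1$. Because
$C(0)=0$, the maximum of $C$ on $[0,u_2]$ is nonnegative and is attained at an
interior point $a$. Because $C(1)=0$, the minimum of $C$ on $[a,1]$ is
nonpositive and is attained at an interior point. We have just excluded this,
so no such pair exists. Taking $u_2=u_0$, and then $u_1=u_0$, proves
\eqref{eq:sign}.

\head{Step 3: No interior minimum.}
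Let $\omega(u)=k\binom nk u^{k-1}(1-u)^{n-k}$ be the density of the $k$-th
smallest of $n$ independent uniform variables. Since $m=b-N'$, integration by
parts gives
\[
g(b):=\frac{\E[Z^b_{k:n}]}{b}=\frac1b\int_0^1m\,\omega\,du
=1+\frac1b\int_0^1N\omega'\,du .
\]
Consequently,
\[
b^2\dot g=-\int_0^1A\,\omega'\,du,\qquad
2\dot g+b\ddot g=\int_0^1\ddot N\omega'\,du .
\]
If $k=1$, then $\omega'<0$ and $g$ strictly increases. If $k=n$, then
$\omega'>0$ and $g$ strictly decreases. Otherwise, $\omega'$ is positive to
the left of $u_0=(k-1)/(n-1)$ and negative to its right. Wherever $\dot g=0$,
we have $\int_0^1A\omega'du=0$, and so \eqref{eq:sign} gives
\[
b\ddot g=\int_0^1C\,\omega'\,du<0 .
\]
In every case $g$ has no local minimum, so its minimum on $[1,s]$ is attained
only at endpoints. The theorem follows from $T_{k,n}=s(\Delta+Wg)$.
\end{proof}

\end{document}
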